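\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{center}
{\Large \bf A short proof of the Valero--Ginebra theorem on stopping models closed under pgf composition}
\end{center}

\begin{center}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

Consider a family of distributions on the positive integers that is finite-dimensional, connected, has a non-empty
interior, and has probabilities that are continuously differentiable in the parameters. Valero and Ginebra (2026) showed
that if its probability generating functions (pgfs) are closed under composition, then they commute, and the family is
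parametrized by $\theta=\Pr(N=1)$ over an interval with left endpoint zero. Their argument depends on Lie's
classification of the transformation groups of the line. We give a short, self-contained proof under the same hypotheses.
The chain rule yields a finite-dimensional space of formal series on which all the pgfs act. A series of highest order in
that space is a common eigenvector, and one integration then shows that all the pgfs other than the identity have the same
Koenigs function.

\section{Introduction}

A standard way of enlarging a statistical model is to replace each of its variables by the sum, the maximum or the minimum
of a random number $N$ of independent copies, with $N$ ranging over a stopping model $\mathcal{N}$. Doing this twice
amounts to composing two pgfs from $\mathcal{N}$, so the second application adds no new distribution when $\mathcal{N}$ is
closed under pgf composition. The best known instance is the geometric stopping model of Marshall and Olkin (1997).

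Semigroups of commuting pgfs have a long history. They arise when a Galton--Watson process is embedded in continuous time
(Karlin and McGregor, 1968; Goryainov, 2002), and in the theory of random stability (Bunge, 1996; Sarantsev, 2026).
Valero and Ginebra (2026, Theorem 4) found that for regular parametric models on the positive integers, commutativity is
forced by closure. More precisely, a composition-closed model that is finite-dimensional and connected, with a non-empty
interior and continuously differentiable probabilities, is a one-parameter commuting family.

Their proof, which is the only one we know of, has three stages. A topological argument gives $\Pr(N=1)>0$ (their
Proposition 13). The implicit function theorem is then used to place a curve of commuting pgfs inside the model
(Proposition 14). Finally, arbitrarily long compositions that alternate between this curve and a non-commuting pgf are
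shown to have unbounded dimension (Proposition 15 and Lemma 1). The last stage carries the main difficulty, and it is
settled by appealing to Lie's classification of the finite-dimensional transformation groups of the line.

The contribution of this paper is a direct proof of the same result, stated below as Theorem~\ref{thm:main}. Let a pgf $g$
act on formal series by $u\mapsto (u\circ g)/g'$. Under the hypotheses above:
\begin{enumerate}
\item Differentiating a composition of three pgfs shows that the whole model preserves one non-zero, finite-dimensional
space of series.
\item A series $w$ of highest order in that space is an eigenvector of every $g$ in the model. This also gives
$\Pr(N=1)>0$.
\item The eigenvector equation says that the Koenigs function $K_g$ of each non-identity $g$ satisfies
$K_g'/K_g^{k+1}=1/w$ for a fixed integer $k\ge0$. Integrating shows that $K_g$ does not depend on $g$.
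\end{enumerate}
No commuting curve has to be constructed, and no Lie group, Lie bracket or classification is involved. Apart from linear
algebra and basic facts on power series, we use only the inverse function theorem and the fact that a locally Lipschitz
image of a subset of $\mathbb{R}^m$ has measure zero in $\mathbb{R}^{m+1}$. No result of Valero and Ginebra (2026) is
assumed.

Several ingredients are borrowed. Playing repeated composition against finite dimension, and describing the model through
the function of Koenigs (1884), are both taken from Valero and Ginebra (2026). The space in the first step imitates the
adjoint representation of a Lie group. Listing the orders of vanishing in a finite-dimensional space of vector fields is
how the usual proof of Lie's classification begins (Draisma, 2011, Example 1.3). Vector fields preserved up to a constant
factor are a familiar tool for solvable groups of germs of diffeomorphisms (Cerveau and Moussu, 1988; Martelo and
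Sc\'ardua, 2011), and so is the choice of a field of maximal order (Rebelo and Reis, 2014). What we add is that such a
field can be read off directly from the stopping model, and that it suffices to finish the proof.

Section 2 fixes the hypotheses and the notation, and Section 3 recalls the Koenigs function. Section 4 proves the theorem,
Section 5 illustrates the argument with two examples, and Section 6 reviews the role of each hypothesis. The three
propositions used along the way are proved in full in the appendices.

\section{Basic definitions and notation}

\subsection{Stopping models and regularity conditions}

Throughout, a pgf is that of a positive integer-valued random variable, and so it has the form
$g(t)=\sum_{i\ge1}p_i(g)t^i$ with $p_i(g)\ge0$ and $g(1)=1$. The variable $N_I$ that always equals one has the identity
pgf $\iota(t)=t$, which is the only pgf with $p_1=1$. We identify a stopping model $\mathcal{N}$ with its set of pgfs
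$\mathcal{H}$, and give $\mathcal{H}$ the coarsest topology that makes every $p_i$ continuous. The hypotheses are the
following.
\begin{description}
\item[(C1)] \emph{Closure.} If $f,g\in\mathcal{H}$, then $f\circ g\in\mathcal{H}$.
\item[(C2)] \emph{Finite dimension and differentiability.} For some $m$, the set $\mathcal{H}$ is the union of the images
of countably many parametrizations $\delta\mapsto f_\delta$, each defined on a subset of $\mathbb{R}^m$, for which every
$p_i(f_\delta)$ is continuously differentiable in $\delta$. At a boundary point this means, as usual, that $p_i(f_\delta)$
is locally the restriction of a continuously differentiable function.
\item[(C3)] \emph{Connectedness.} The set $\mathcal{H}$ is connected.
\item[(C4)] \emph{Non-empty interior.} One of the parametrizations in (C2) is non-constant on some open ball contained in
its domain.
\end{description}

\begin{remark}
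These conditions cover both kinds of model in Valero and Ginebra (2026). A globally parametrized model needs a single
parametrization in (C2). A manifold embedded in the space of probability sequences, with or without boundary, is covered
by countably many charts because that space is separable and metrizable. Connectedness of the parameter space or of the
manifold implies (C3), and (C4) is all that we retain of the non-empty interior. The parametrizations need not be
injective or of full rank.
\end{remark}

\subsection{Action of a pgf on formal series}

Let $\mathbb{R}((t))$ be the field of formal series $u=\sum_i u_it^i$ with finitely many negative powers. The order of
$u\ne0$, written $\ord u$, is the smallest $i$ with $u_i\neq0$. Dots stand for terms of higher order, and a prime denotes
differentiation in $t$.

\begin{definition}
For a pgf $g$ and $u\in\mathbb{R}((t))$, let $g^*u=(u\circ g)/g'$.
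\end{definition}

This is the change of variable formula for the vector field $u\,d/dt$. The map $g^*$ is linear, and the chain rule gives
$(f\circ g)^*=g^*f^*$. Comparing leading terms, for $p>0$ and any integer $j$,
\begin{equation}\label{eq:lead}
g=pt^s+\cdots,\quad u=t^{j+1}+\cdots
\qquad\Longrightarrow\qquad
g^*u=\frac{p^j}{s}\,t^{sj+1}+\cdots .
\end{equation}
In particular, $g^*$ is injective.

\section{Koenigs functions and random variables that commute}

The next result is classical (Koenigs, 1884). Appendix 1 includes its proof for completeness.

\begin{proposition}\label{prop:koenigs}
Let $g$ be a pgf with $\theta=p_1(g)\in(0,1)$, and let $g^{\circ n}$ be its $n$-th iterate.
\begin{enumerate}
\item The Koenigs function $K_g=\lim_{n\to\infty}g^{\circ n}/\theta^n$ is a power series $t+\cdots$ with non-negative
coefficients that converges for $|t|<1$. It satisfies $K_g\circ g=\theta K_g$, and it is an increasing bijection from
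$[0,1)$ onto $[0,\infty)$.
\item If $R\in\mathbb{R}((t))$ and $R\circ g=R$, then $R$ is constant.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:comm}
Let $N_0$ have such a pgf $g$, and put $K=K_g$. Valero and Ginebra (2026) phrase their conclusion in terms of the family
$\mathcal{N}_{N_0}$ of all variables whose pgf $f$ commutes with $g$. For any such $f$, item 2 applied to
$R=(K\circ f)/K$ gives $K\circ f=p_1(f)K$. Conversely, the maps $K^{-1}(\eta K)$ with $\eta>0$ commute with one another.
Hence $\mathcal{N}_{N_0}$ corresponds to those maps $K^{-1}(\eta K)$ that are pgfs. Their threshold $\theta_K$ is the
supremum of the numbers $c$ such that $K^{-1}(\eta K)$ is a pgf for all $\eta\in(0,c]$.
\end{remark}

\section{Commutativity of composition-closed, connected, finite-dimensional models}

\subsection{Preliminary notation}

A \emph{local family} is a map $F:x\mapsto F_x\in\mathcal{H}$, defined on an open neighborhood of the origin in some
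$\mathbb{R}^n$, such that every $p_i(F_x)$ is continuously differentiable in $x$. The number $n$ is arbitrary and may
exceed $m$. To a local family we attach the series and the real vector space
$$
\partial_jF=\sum_{i\ge1}\left.\frac{\partial p_i(F_x)}{\partial x_j}\right|_{x=0}t^i,
\qquad
V(F)=\operatorname{span}\left\{\frac{\partial_1F}{F_0'},\ldots,\frac{\partial_nF}{F_0'}\right\}\subset\mathbb{R}((t)).
$$
These series are formal, so their convergence never has to be checked.

\subsection{Main result}

\begin{theorem}[Valero and Ginebra, 2026]\label{thm:main}
Let $\mathcal{N}$ be a stopping model on the positive integers that satisfies (C1)--(C4). Then every $g\ne\iota$ in
$\mathcal{H}$ has $0<p_1(g)<1$, all these pgfs have the same Koenigs function $K$, and
$$
\mathcal{H}=\left\{h_\theta=K^{-1}(\theta K)\mid\theta\in\mathcal{D}_{\mathcal{N}}\right\},
$$
where $\theta=p_1(h_\theta)$, and $\mathcal{D}_{\mathcal{N}}$ is $(0,\theta_{\mathcal{N}})$ or $(0,\theta_{\mathcal{N}}]$
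for some $0<\theta_{\mathcal{N}}\le1$. In particular the pgfs commute, with
$h_{\theta_1}\circ h_{\theta_2}=h_{\theta_1\theta_2}$.
\end{theorem}

We use two propositions, proved in Appendix 2. The first turns closure and finite dimension into a statement of linear
algebra.

\begin{proposition}\label{prop:space}
Under (C1), (C2) and (C4), there is a local family $F$ such that $V=V(F)$ is non-zero and $g^*V=V$ for every
$g\in\mathcal{H}$.
\end{proposition}

The second is obtained by taking an element of highest order in $V$.

\begin{proposition}\label{prop:eigen}
Under (C1)--(C4), every $g\in\mathcal{H}$ has $p_1(g)>0$. Moreover, there are an integer $k\ge0$ and a formal series
$w=t^{k+1}+\cdots$ such that $g^*w=p_1(g)^k\,w$ for every $g\in\mathcal{H}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $k$ and $w$ from Proposition \ref{prop:eigen}. By (C4), $\mathcal{H}$ has members other than $\iota$. Let $g$ be any
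of them, so that $\theta=p_1(g)\in(0,1)$. The series $u=K_g^{k+1}/K_g'=t^{k+1}+\cdots$ satisfies the same equation as $w$,
because
$$
g^*u=\frac{(K_g\circ g)^{k+1}}{(K_g\circ g)'}=\frac{(\theta K_g)^{k+1}}{\theta K_g'}=\theta^ku .
$$
Thus $(w/u)\circ g=g^*w/g^*u=w/u$. By Proposition \ref{prop:koenigs} the ratio $w/u$ is constant, and the leading terms
show that $u=w$. Since $w$ does not depend on $g$, any two members $f,g\ne\iota$ of $\mathcal{H}$ satisfy
\begin{equation}\label{eq:ode}
\frac{K_f'}{K_f^{k+1}}=\frac{K_g'}{K_g^{k+1}} .
\end{equation}
After clearing denominators this is an identity between power series that converge for $|t|<1$, so it also holds between
functions on $(0,1)$.

We now integrate \eqref{eq:ode}. If $k=0$, then $K_f/K_g$ is constant, and letting $t\to0$ shows that the constant is one.
If $k\ge1$, then $1/K_f^{k}-1/K_g^{k}$ is constant, and letting $t\to1$ shows that the constant is zero, because both
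Koenigs functions tend to infinity. In either case $K_f=K_g$.

Call this common function $K$. Every $g\in\mathcal{H}$, including $\iota$ if present, equals $K^{-1}(p_1(g)K)$. The set
$\mathcal{D}_{\mathcal{N}}=p_1(\mathcal{H})\subset(0,1]$ is an interval by (C3). By (C1) it contains all the powers of
some $\theta<1$, so its left endpoint is zero.
\end{proof}

\subsection{Properties of the parametrization}

The following corollary puts the conclusion in the form used in Theorem 4 and Corollary 4 of Valero and Ginebra (2026).
The expansion in its proof is the one behind their Theorem 2.

\begin{corollary}
Let $\mathcal{N}$ be as in Theorem \ref{thm:main}, and let $N_0\ne N_I$ belong to $\mathcal{N}$. Then:
\begin{enumerate}
\item The probability $p_i(h_\theta)$ is a polynomial in $\theta$ of degree at most $i$.
\item The map $\theta\mapsto h_\theta$ is a homeomorphism from $\mathcal{D}_{\mathcal{N}}$ onto $\mathcal{H}$. Hence the
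model is one-dimensional, with interior $\{h_\theta\mid0<\theta<\theta_{\mathcal{N}}\}$.
\item $\mathcal{N}\subset\mathcal{N}_{N_0}$ and $\theta_{\mathcal{N}}\le\theta_K$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\sum_{n\ge1}b_nt^n$ is the compositional inverse of $K$, then $h_\theta=\sum_{n\ge1}b_n\theta^nK^n$, and only the
terms with $n\le i$ contribute to the coefficient of $t^i$. This gives item 1. It follows that $\theta\mapsto h_\theta$ is
continuous, and so is its inverse $p_1$. Item 3 is immediate from Remark \ref{rem:comm}.
\end{proof}

\section{Examples of the common eigenvector}

\begin{example}
For a model as in Theorem \ref{thm:main}, differentiating $K\circ h_\theta=\theta K$ in $\theta$ and in $t$ gives
$(\partial h_\theta/\partial\theta)/h_\theta'=K/(\theta K')$. So in hindsight $V$ is the line spanned by $w=K/K'$, and
$k=0$. The geometric model has $K=t/(1-t)$ and $w=t(1-t)$. The Sibuya model, $h_\theta=1-(1-t)^\theta$, has $K=-\log(1-t)$
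and $w=-(1-t)\log(1-t)$.
\end{example}

The case $k\ge1$ does occur if the total mass is allowed to be less than one. This is seen in the well-known
linear-fractional family; see Sagitov and Lindo (2015) for this and related families.

\begin{example}\label{ex:def}
Let $g_{a,b}(t)=at/(1-bt)$, with $0<a<1$ and $0\le b\le1-a$. Since $g_{a,b}\circ g_{c,d}=g_{ac,\,d+bc}$, this
two-dimensional, connected family is closed under composition and is not commutative. Here $g_{a,b}^*t^2=at^2$, so one has
$w=t^2$ and $k=1$. The Koenigs functions are given by
$$
\frac{1}{K_{g_{a,b}}(t)}=\frac1t-\frac{b}{1-a},
$$
and they all satisfy \eqref{eq:ode}, with different constants of integration. Requiring $g_{a,b}(1)=1$ fixes the constant
and leaves only the geometric pgfs.
\end{example}

\section{Discussion}

The proof separates the roles of the hypotheses. Closure, finite dimension and differentiability produce the invariant
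space, and the non-empty interior makes it non-zero. Connectedness serves only to obtain $\Pr(N=1)>0$ when $k=0$, and to
make the parameter set an interval. The absence of mass at zero lets the pgfs act on formal series at the origin. Total
mass one makes the Koenigs function infinite at $t=1$, and Example \ref{ex:def} shows that this cannot be dispensed with.
Like the original theorem, the result says nothing about models with mass at zero.

\section*{Appendix 1: Proof of the proposition in Section 3}

\begin{proof}[Proof of Proposition \ref{prop:koenigs}]
Write $g(z)=\theta z(1+q(z))$, so that $|q(z)|\le|z|/\theta$ on the complex unit disk. For $|z|\le r<1$ we have
$|g(z)|\le\rho|z|$, where $\rho=\theta+(1-\theta)r<1$. Hence $|q(g^{\circ j}(z))|\le\rho^j/\theta$, and
$$
\frac{g^{\circ n}(z)}{\theta^n}=z\prod_{j=0}^{n-1}\left(1+q(g^{\circ j}(z))\right)
$$
converges uniformly on $|z|\le r$. The limit $K_g$ is therefore analytic on the unit disk, has the form $t+\cdots$ with
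non-negative coefficients, and satisfies $K_g\circ g=\theta K_g$. It increases strictly on $[0,1)$ to a limit
$L\in(0,\infty]$. Since $g(t)\uparrow1$ as $t\uparrow1$, we get $L=\theta L$, and so $L=\infty$.

For item 2, subtract from $R$ its constant term. If what remains had a leading term $ct^j$, with $c\ne0$ and $j\ne0$, then
$R\circ g=R$ would give $\theta^j=1$, which is false.
\end{proof}

\section*{Appendix 2: Proofs of the propositions in Section 4}

\begin{proof}[Proof of Proposition \ref{prop:space}]
Every local family has $\dim V(F)\le m$. Otherwise $m+1$ of the series $\partial_jF$ would be linearly independent, and
for a suitable choice of coefficients $\pi=(p_{i_0},\ldots,p_{i_m})$ the map $x\mapsto\pi(F_x)$ would have rank $m+1$ at
the origin. By the inverse function theorem, $\pi(\mathcal{H})$ would contain a ball of $\mathbb{R}^{m+1}$. But by (C2),
$\pi(\mathcal{H})$ is a countable union of locally Lipschitz images of subsets of $\mathbb{R}^m$, and so it has measure
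zero.

We may therefore choose $F$ so that $V=V(F)$ has the largest possible dimension, which is positive by (C4). Put $h=F_0$,
fix $g\in\mathcal{H}\cup\{\iota\}$, and consider
$$
G_{(x,y)}=F_x\circ g\circ F_y .
$$
This lies in $\mathcal{H}$ by (C1). Each coefficient of a composition is a polynomial in finitely many coefficients of its
factors. Hence $G$ is a local family, and the chain rule applies to it coefficient by coefficient. At the origin it gives
\begin{align*}
\frac{\partial_{x_j}G}{G_0'}&=\frac{(\partial_jF)\circ g\circ h}{(h'\circ g\circ h)\,(g\circ h)'}
=(g\circ h)^*\,\frac{\partial_jF}{h'},\\[4pt]
\frac{\partial_{y_j}G}{G_0'}&=\frac{((h\circ g)'\circ h)\,\partial_jF}{((h\circ g)'\circ h)\,h'}
=\frac{\partial_jF}{h'} .
\end{align*}
Thus $V(G)=h^*g^*V+V$. Maximality forces $h^*g^*V\subset V$, and equality holds because $h^*g^*$ is injective and $V$ is
finite-dimensional. The choice $g=\iota$ gives $h^*V=V$. For any $g\in\mathcal{H}$ we then have $h^*(g^*V)=h^*V$, and so
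$g^*V=V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eigen}]
Take $V=V(F)$ from Proposition \ref{prop:space}. Series of distinct orders are linearly independent, so the set
$A=\{\ord u-1\mid u\in V,\ u\ne0\}$ is finite and non-empty. Let $k=\max A$, and choose $w=t^{k+1}+\cdots$ in $V$. Every
element of $V$ of order $k+1$ is a multiple of $w$, since otherwise subtracting a multiple of $w$ would leave a non-zero
element of higher order.

Let $g=pt^s+\cdots$ belong to $\mathcal{H}$, with $p>0$. By \eqref{eq:lead} and $g^*V=V$ we have $sA=A$, and taking maxima
gives $sk=k$. So $g^*w$ has order $k+1$, and \eqref{eq:lead} yields
\begin{equation}\label{eq:eig}
g^*w=\frac{p^k}{s}\,w. \tag{A.1}
\end{equation}

We claim that $s=1$ for every $g$. If $k\ne0$, this follows from $sk=k$. If $k=0$, let $d$ be the smallest order of a
member of $\mathcal{H}$. By \eqref{eq:eig}, the non-empty set of members of order $d$ can be written in two ways,
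$$
\{g\in\mathcal{H}\mid p_d(g)>0\}=\{g\in\mathcal{H}\mid d\cdot(w\circ g)=g'w\}.
$$
The left side is open in $\mathcal{H}$. The right side is closed, because each coefficient of its defining equation is a
polynomial in finitely many $p_i(g)$. By (C3), every member of $\mathcal{H}$ has order $d$. Since $g\circ g\in\mathcal{H}$
has order $d^2$, it follows that $d=1$.

Hence $p=p_1(g)>0$ for every $g\in\mathcal{H}$, and \eqref{eq:eig} is the required equation. Finally, $F_0'$ has the
non-zero constant term $p_1(F_0)$, whereas the series $\partial_jF$ have no constant term. Every non-zero element of $V$
therefore has order at least one, and so $k\ge0$.
\end{proof}

\section{Bibliography}

\begin{description}

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{Annals of Probability}, 24, 1476--1489.

\item[] Cerveau, D., Moussu, R. (1988). Groupes d'automorphismes de $(\mathbb{C},0)$ et \'equations diff\'erentielles
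$y\,dy+\cdots=0$. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 116, 459--488.

\item[] Draisma, J. (2011). Transitive Lie algebras of vector fields---an overview. arXiv:1107.2836.

\item[] Goryainov, V.V. (2002). Koenigs function and fractional iterates of probability generating functions.
\emph{Sbornik: Mathematics}, 193, 1009--1025.

\item[] Karlin, S., McGregor, J. (1968). Embeddability of discrete time simple branching processes into continuous time
branching processes. \emph{Transactions of the American Mathematical Society}, 132, 115--136.

\item[] Koenigs, G. (1884). Recherches sur les int\'egrales de certaines \'equations fonctionnelles.
\emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, S\'erie 3, 1, Suppl\'ement, 3--41.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with
application to the exponential and Weibull families. \emph{Biometrika}, 84, 641--652.

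\item[] Martelo, M., Sc\'ardua, B. (2011). Integrating factors for groups of formal complex diffeomorphisms.
arXiv:1110.5786.

\item[] Rebelo, J.C., Reis, H. (2014). Discrete orbits, recurrence and solvable subgroups of
$\mathrm{Diff}(\mathbb{C}^2,0)$. arXiv:1406.0461.

\item[] Sagitov, S., Lindo, A. (2015). A special family of Galton--Watson processes with explosions. arXiv:1502.07538.

\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly
stopped model extensions. arXiv:2609.30106.

\end{description}

\end{document}
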